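# Time versus regret in online learning with kernel losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the running time needed to learn against kernel losses $\mathcal K(a,y_t)$ on spheres of arbitrary dimension. For every Hölder continuous dot-product kernel, including the Gaussian, Matérn and polynomial kernels, we obtain regret $\epsilon n$ in time $\exp(\tilde O(\epsilon^{-3/5}))$ per round. Earlier approximation schemes have $\epsilon^{-2}$ in the exponent. For the Gaussian kernel we show that $3/5$ cannot be lowered below $4/7$ if noisy 3XOR is exponentially hard, or below $1/2$ under the exponential time hypothesis. For cubic kernels our bounds meet at $1/2$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, polynomial time and polynomially small average regret are compatible exactly for kernels of degree at most two.

## 1 Introduction

Pacchiano, Chatterji and Bartlett [1] introduced an online game whose losses belong to a reproducing kernel Hilbert space. Their *rank-one* adversary chooses a point $y_t$, and a player who chooses $a_t$ pays $\mathcal K(a_t,y_t)$. With full information and unlimited time, regret $O(\sqrt n)$ is attainable in every dimension. The losses are non-convex, however, and [1] gave efficient implementations only for quadratic and posynomial losses. It asked which other kernels can be handled efficiently.

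We study this question for rotation-invariant kernels on the sphere. Suppose that average regret $\epsilon$ takes time roughly $\mathrm{poly}(d)\exp(\epsilon^{-\gamma})$. Under the hardness assumptions stated below, we find three regimes.

1. **Linear and quadratic losses.** Polynomial time suffices, and it suffices for no other kernel.
2. **Cubic losses.** The exponent $\gamma$ is exactly $1/2$.
3. **Gaussian, Laplace and Matérn losses, and $(1+\langle a,y\rangle)^p$ with $p\ge4$.** The exponent lies between $4/7\approx0.571$ and $3/5$.

### 1.1 Related Work

The statistical side of the problem is now well understood. Zhang, Qiu, Scarlett and Jamieson [2] and Iwazaki [3] proved near-optimal bandit regret for adversaries in the whole Hilbert ball. Work on oracle-efficient learning [1, 4, 5] counts calls to an optimizer. Our concern is the total time, including the optimizer.

The closest results are offline approximation schemes. De la Vega, Kannan, Karpinski and Vempala [6] approximate the spectral norm of a tensor to within $\epsilon$ times its Frobenius norm in time $d^{O(\epsilon^{-2})}$. Shi and Wu [7] obtain $\mathrm{poly}(d)\exp(\tilde O(\epsilon^{-2}))$ for biquadratic forms. The low-rank approximation scheme of Song, Woodruff and Zhong [8] also has exponent $2$ when its error is measured in the spectral norm. So does the algorithm of Lee, Li, Musco, Phillips and Tai [9] for the mode of a Gaussian density estimate. Bernasconi and Malavolta [10] treat tensors of high order at constant accuracy. We know of no published exponent below $2$ for the online problem.

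We borrow several ideas. Infeasible projections come from Kakade, Kalai and Ligett [11], Garber [12], and Hazan, Hu, Li and Li [13]. Our energy decrement arguments follow Frieze and Kannan [14]. Guessing a point by a Gaussian sample is the usual proof of the dual Sudakov inequality [15]. Moving within the top eigenspace of a Hessian is the idea behind Subag's spin glass algorithm [16]. The lower bounds use Nesterov's cubic form [17] and the dyadic counting of Kahn and Szemerédi [18].

#### Contributions

The main step is an optimizer for averages of kernel losses (Theorem 2). It uses the global optimality of the unknown solution to bound the third derivative along directions of small curvature. The online algorithm (Theorem 5) needs a further idea, because gradient descent produces objectives that are not averages of kernel losses. Theorems 6 and 7 give the lower bounds. We do not close the gap between $4/7$ and $3/5$.

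#### Organization of the Paper

Section 2 treats offline optimization, Section 3 the online algorithm and Section 4 the lower bounds. Section 5 specializes to Gaussian losses. The proofs are in the appendix.

### 1.2 Notation, main definitions and setting

Both players choose points of the unit sphere $\mathcal A\subset\mathbb R^d$. The kernel is
$$\mathcal K(a,y)=\kappa(\langle a,y\rangle),\qquad \kappa(s)=\sum_{j\ge0}b_js^j,\qquad b_j\ge0,\quad \sum_jb_j=1 .$$
By Schoenberg's theorem [19], these are the normalized continuous rotation-invariant kernels that are positive definite in all dimensions. We fix $\kappa$ and assume that it is Hölder continuous. Then for some $c>0$,
$$\sum_{j>p}b_j\le2\big(1-\kappa(1-1/p)\big)=O(p^{-c}).\tag{1}$$
The Gaussian kernel has $\kappa(s)=e^{(s-1)/\sigma^2}$. It and its scale mixtures, such as the Laplace and Matérn kernels, have all $b_j>0$.

Write $\mathcal H$ for the Hilbert space and $\Phi$ for the feature map, so that $g(a)=\langle g,\Phi(a)\rangle$. In round $t$ the adversary chooses $y_t$ without seeing $a_t$, and then $y_t$ is revealed. The regret is
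$$\mathcal R_n=\mathbb E\Big[\sum_{t=1}^n\mathcal K(a_t,y_t)-\min_{a\in\mathcal A}\sum_{t=1}^n\mathcal K(a,y_t)\Big].$$

**Definition 1 (Time exponent).** Let $\gamma(\kappa)$ be the infimum of those $\gamma>0$ for which some algorithm, given $\epsilon$ and $d$, selects a horizon $n$ and guarantees $\mathcal R_n\le\epsilon n$ in total time $\mathrm{poly}(d)\exp(O(\epsilon^{-\gamma}))$.

We count real arithmetic operations and assume access to $\kappa$ and its coefficients. Eigendecompositions and semidefinite programs are treated as exact, since every use tolerates an inverse polynomial error. The symbols $\tilde O$ and $\lesssim$ hide polylogarithmic factors. A point of the sphere is *$\theta$-optimal* for $f$ if its value is within $\theta$ of $f^*=\max_{\mathcal A}f$.

## 2 Optimizing over Rank-One Actions

A *ridge polynomial* is a function given in the form
$$f(x)=\sum_{i=1}^m\sum_{j=0}^pc_{ij}\langle y_i,x\rangle^j,\qquad\|y_i\|=1 .$$
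Let $F_j=\sum_ic_{ij}y_i^{\otimes j}$, and put
$$\|f\|_{(1)}=\sum_{i,j}|c_{ij}|,\qquad\|f\|_{(2)}=\sum_j\|F_j\|_F\le\|f\|_{(1)} .$$
After truncation in degree, an average of rank-one losses has $\|f\|_{(1)}\le1$.

**Theorem 2.** *Let $m,p\le k^{O(1)}$ and $\|f\|_{(1)}\le1$. With probability $1-e^{-k}$, an $\tilde O(k^{-5/3})$-optimal point can be found in time $\mathrm{poly}(d)\exp(\tilde O(k))$. If $p\le3$, the error is $\tilde O(k^{-2})$.*

Here is the idea. With $\tilde O(k)$ guessed bits, we can determine every $\langle y_i,x^*\rangle$ to within $k^{-1/2}$, where $x^*$ is a maximizer. On the resulting cell, $f$ is quadratic up to a cubic term of size $k^{-3/2}$.

Suppose we have reached error $\theta$, and consider the directions whose curvature is at most $\theta$. If the cubic term had large Frobenius norm there, a skewed random sum of the $y_i$ would improve on $x^*$. This bounds the norm by about $(\theta/k)^{1/4}$. Another $\tilde O(k)$ bits then reduce the error to $(\theta/k)^{1/4}/k$. The fixed point of this recursion is $k^{-5/3}$.

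We also need a coarser optimizer that assumes less about $f$.

**Proposition 3.** *Let $m,p\le k^{O(1)}$ and $\|f\|_{(2)}\le1$. An $\tilde O(1/k)$-optimal point can be found with the same probability and running time.*

## 3 Full Information Algorithm and Regret Bound

The iterates of gradient descent in $\mathcal H$ have coefficient sums as large as $1/\epsilon$, so applying Theorem 2 to them directly would lose the exponent. The next lemma repairs an iterate. Elements of $\mathcal H$ are stored as finite combinations of feature vectors, and $0<\epsilon\le1/9$.

**Lemma 4.** *Let $G\in\mathcal H$ have norm and number of terms at most $\mathrm{poly}(1/\epsilon)$. A procedure $\mathrm{Repair}(G)$ returns $G'\in\mathcal H$ and $a\in\mathcal A$ such that*
$$\|G'-\Phi(y)\|\le\|G-\Phi(y)\|\ \ \text{for all }y\in\mathcal A,\qquad\|G'\|\le2,\qquad G'(a)\le\min_{\mathcal A}G'+9\epsilon .$$
*It makes $\mathrm{poly}(1/\epsilon)$ calls to Proposition 3 at accuracy $\Omega(\sqrt\epsilon)$ and one call to Theorem 2 at accuracy $\Omega(\epsilon)$.*

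The algorithm runs gradient descent on a vector $Z$ that need not be playable. In each round, a simulated adversary runs gradient ascent to find a distribution over actions that is nearly as good as $Z$ against every $y$.

> **Algorithm 1: Nested gradient descent**
>
> Set $T=\lceil4/\epsilon^4\rceil$ and $\eta=\epsilon^3/4$. Split the rounds into blocks of length $\lceil\epsilon^{-2}\rceil$, and set $Z=0$ at the start of each block. In round $t$:
>
> 1. Set $G=0$. For $s=1,\dots,T$:
>    - Compute $(G_s,u_s)=\mathrm{Repair}(G)$.
>    - If $\langle G_s,\Phi(u_s)-Z\rangle>10\epsilon$, replace $Z$ by $Z+\epsilon G_s/4$ and restart step 1.
>    - Otherwise set $G=G_s+\eta(\Phi(u_s)-Z)$.
> 2. Play $a_t$ uniformly from $u_1,\dots,u_T$.
> 3. Observe $y_t$ and replace $Z$ by $Z-\epsilon\Phi(y_t)$.

**Theorem 5.** *For $n\ge\epsilon^{-2}$, Algorithm 1 has $\mathcal R_n\le14\epsilon n$ and uses time $\mathrm{poly}(d)\exp(\tilde O(\epsilon^{-3/5}))$ per round. If $\kappa$ has degree three, $3/5$ improves to $1/2$. If $\kappa$ has degree at most two, the time is $\mathrm{poly}(d,1/\epsilon)$.*

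## 4 Lower Bounds

Our lower bounds use independent, identically distributed $y_t$. They hold with full information, and hence also with bandit feedback.

**Theorem 6.**

*(a) Suppose $b_j>0$ for some $j\ge3$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm running in time $\mathrm{poly}(n,d)$ has regret $\mathrm{poly}(d)\,n^{1-c}$ with $c>0$.*

*(b) If $b_2,b_4>0$, the randomized exponential time hypothesis implies $\gamma(\kappa)\ge1/2$.*

The sharper bounds rest on an average-case assumption. A noisy 3XOR instance consists of $m$ independent uniform triples $(i,j,l)$ of distinct indices in $[D]$, each with a sign $\sigma$. In the null model the signs are uniform. In the planted model they are independent with means $\rho x_ix_jx_l$, for a hidden uniform $x\in\{\pm1\}^D$.

**Hypothesis X.** *Fix $\alpha\in\{3/2,2\}$ and $c,\xi>0$. Let $m=\lceil D^\alpha\rceil$ and $m\rho^2=D\log^cD$. No randomized algorithm running in time $\exp(D^{1-\xi})$ distinguishes the two models with error probability $o(1)$.*

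This signal strength is within logarithmic factors of the information-theoretic threshold. The subexponential spectral methods of [20, 21] take time $\exp(D^{1-o(1)})$ here, and we know of nothing faster.

**Theorem 7.** *Assume Hypothesis X. If $b_3,b_4>0$, then $\gamma(\kappa)\ge4/7$. If $\kappa$ has degree three, then $\gamma(\kappa)=1/2$.*

## 5 Application: Gaussian Losses

**Corollary 8.** *For Gaussian, Laplace and Matérn losses, in every dimension:*

1. *Regret $n/(\log n)^{5/3-o(1)}$ is attainable in polynomial time. Under Hypothesis X, regret $O(n/(\log n)^{7/4+c})$ is not, for any $c>0$.*
2. *Regret $O(\sqrt n)$ is attainable in time $\mathrm{poly}(d)\exp(\tilde O(n^{3/10}))$. Under Hypothesis X, time $\mathrm{poly}(d)\exp(n^{2/7-c})$ does not suffice.*

For the upper bounds, take $\epsilon=(\log n)^{-5/3+o(1)}$ and $\epsilon=n^{-1/2}$ in Theorem 5. Either excluded guarantee would give $\gamma(\kappa)<4/7$.

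## 6 Conclusions

Among dot-product kernels on the sphere, efficient learning stops at degree two. Under Hypothesis X, the Gaussian kernel is also strictly harder than every cubic kernel. Its exact exponent remains open. A polynomial improvement of inequality (6) below would lower $3/5$ with no other change to the algorithm. It would also be useful to prove Theorem 7 from a worst-case assumption.

# Appendix

### Organization of the Appendix and Roadmap of the Proof

Appendix A derives the regret bound from the two optimizers. Appendix B collects the tools they share. Theorem 2 is proved in Appendix C, Proposition 3 in Appendix D, and the lower bounds in Appendix E.

## A Regret Bound

**Proof of Lemma 4.** Let $g=\sum_i\alpha_i\Phi(y_i)$ and $M_j=\sum_i\alpha_iy_i^{\otimes j}$. The degree $j$ part of $g$ is $b_jM_j$, and $\|g\|^2=\sum_jb_j\|M_j\|_F^2$. By Cauchy–Schwarz, every truncation of $g$ has $(2)$-norm at most $\|g\|$. Its $(1)$-norm is at most $\sum_i|\alpha_i|$. By (1), truncation at degree $\mathrm{poly}(1/\epsilon)$ has negligible error relative to either quantity. Put $\tau=\sqrt\epsilon$. Proposition 3 thus maximizes $g$ to within $\tau\|g\|$.

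*Step 1.* Start from any $X\in\mathrm{conv}\,\Phi(\mathcal A)$ with one term. While $\|G-X\|>3\tau$, put $g=(G-X)/\|G-X\|$ and find $u$ with $g(u)\ge\max g-\tau$.

- If $\langle g,\Phi(u)-X\rangle>\tau$, replace $X$ by $X+\frac34\tau^2(\Phi(u)-X)$. This lowers $\|G-X\|^2$ by at least $2\tau^4$.
- Otherwise $\langle g,G-\Phi(y)\rangle\ge\tau$ for every $y$. Replace $G$ by $G-\tau g$. This moves $G$ closer to every $\Phi(y)$ and lowers $\|G-X\|$ by $\tau$.

After polynomially many steps we obtain $G'$ with $\|G'-X\|\le3\tau$. In particular $\|G'\|\le2$.

*Step 2.* Put $U=G'-X$. Maximize $U$ and $-U$ to within $\tau\|U\|\le3\epsilon$. If this finds $y$ with $|U(y)|\ge\epsilon$, subtract $\epsilon\,\mathrm{sign}(U(y))\Phi(y)$ from $U$ and repeat. Each subtraction lowers $\|U\|^2$ by at least $\epsilon^2$, so there are at most $9/\epsilon$ of them.

At the end, $\sup|U|\le4\epsilon$, and $G'-U$ has coefficients of absolute sum at most $10$. Minimize $G'-U$ to within $\epsilon$ by Theorem 2. The resulting point minimizes $G'$ to within $9\epsilon$. ∎

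**Proof of Theorem 5.** Suppose first that all optimizer calls succeed.

At a restart, Lemma 4 gives $\langle G_s,\Phi(a)-Z\rangle>\epsilon$ for every $a$. The update therefore lowers every $\|Z-\Phi(a)\|^2$ by at least $\epsilon^2/4$. Step 3 increases $\|Z-\Phi(a)\|$ by at most $\epsilon$. Hence $\|Z-\Phi(a)\|\le2/\epsilon$ throughout. The numbers of restarts, calls and stored terms in a block are all $\mathrm{poly}(1/\epsilon)$.

Let $Z_t$ be the value of $Z$ when step 1 finishes. Repair increases no distance to $\Phi(y)$. Telescoping $\|G_s-\Phi(y)\|^2$ therefore gives, for every $y$,
$$\frac1T\sum_s\langle\Phi(y)-G_s,\Phi(u_s)-Z_t\rangle\le\frac1{2\eta T}+\frac{2\eta}{\epsilon^2}\le\epsilon .$$
No restart occurred in this pass, so $\frac1T\sum_s\mathcal K(u_s,y)\le Z_t(y)+11\epsilon$. In particular, the conditional expected loss in round $t$ is at most $Z_t(y_t)+11\epsilon$.

Over a block of length $B$, telescoping $\|Z_t-\Phi(a)\|^2$ gives
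$$\sum_t\big(Z_t(y_t)-\mathcal K(a,y_t)\big)\le\frac1{2\epsilon}+\frac{\epsilon B}2\qquad\text{for every }a.$$
There are at most $2n\epsilon^2$ blocks, so the total is at most $13\epsilon n$.

Cut off all loops at their polynomial bounds. Some call in a given block fails with probability at most $\epsilon/2$, which adds at most $\epsilon n$ to the regret. The running time follows from Lemma 4. For degree at most two, both optimizers can be replaced by a polynomial-time solver for the trust-region problem. ∎

## B Technical Results

From now on $k$ is large and $\delta=k^{-1/2}$. Restricting to the span of the $y_i$ and at most one orthogonal direction preserves the range of $f$ on the sphere. We may therefore assume $d\le k^{O(1)}$. For a matrix $Q$ and a symmetric 3-tensor $C$, write $Q(v)=v^\top Qv$ and $C(v)=C(v,v,v)$.

An object can be *guessed* if a randomized algorithm running in time $k^{O(1)}$ produces it with probability $\exp(-\tilde O(k))$. For example, we can guess $\tilde O(k)$ bounded numbers to accuracy $k^{-O(1)}$, or the answers to $\tilde O(k)$ yes-or-no questions about a maximizer. Polylogarithmically many successive guesses form a guess. It suffices to guess a near-optimal point, because we can repeat the procedure and keep the best output.

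Call a unit vector $e$ an *axis* if some $k^{-3}$-optimal point is within distance $1/2$ of the line $\mathbb Re$.

**Lemma 9.** *Fix one of the two norms and $\theta\ge k^{-2}$. Suppose that, whenever $d>3k$ and $f$ has norm at most one, we can guess either a $\theta$-optimal point or an axis. Then we can always guess a $2\theta$-optimal point.*

**Proof.** Consider the restriction $u\mapsto f(ce+ru)$ to unit vectors $u\perp e$, where $c^2+r^2=1$. Let $P$ project onto $e^\perp$. The $(1)$-norm does not increase, because $|c\langle y,e\rangle|+r\|Py\|\le1$.

The $(2)$-norm does not increase either. Let $F_{j,i}$ be $F_j$ contracted with $j-i$ copies of $e$ and restricted to $e^\perp$. Orthogonality gives $\sum_i\binom ji\|F_{j,i}\|_F^2=\|F_j\|_F^2$. By Cauchy–Schwarz, $\sum_i\binom ji|c|^{j-i}r^i\|F_{j,i}\|_F\le\|F_j\|_F$.

The function $f$ is $p$-Lipschitz on the ball. Given an axis, we can thus guess a restriction with $r\le0.6$ whose maximum is at least $f^*-2k^{-3}$, and recurse. After $O(\log k)$ restrictions, $f$ varies by at most $k^{-3}$ on the remaining sphere. If the dimension is ever at most $3k$, a uniform point is $k^{-3}$-optimal with probability $k^{-O(k)}$. ∎

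A *gauge* is a seminorm $N(v)=\max_A\|A(v)\|_{\rm op}$. Here $A$ ranges over $k^{O(1)}$ linear maps into matrices of size $k^{O(1)}$, each satisfying
$$\sum_iA(e_i)A(e_i)^\top\preceq I,\qquad\sum_iA(e_i)^\top A(e_i)\preceq I .$$
These sums do not depend on the orthonormal basis $(e_i)$, so $N(v)\le\|v\|$.

Let $v_i$ be orthonormal, and let $\sigma_i$ be independent signs or standard Gaussians. For matrices of size at most $q$, Tropp's inequality [22] states that $\Pr(\|\sum_i\sigma_iA(v_i)\|_{\rm op}>t)\le2qe^{-t^2/2}$. A union bound gives
$$\mathbb E\,N\Big(\sum_i\sigma_iv_i\Big)^2=O(\log k).\tag{2}$$

**Lemma 10.** *For a known gauge $N$ and an unknown $v$ with $\|v\|=O(1)$, we can guess $z$ with $N(z-v)\le L\delta$, where $L=O(\sqrt{\log k})$.*

**Proof.** Take $z=\delta g$ with $g$ standard Gaussian. By (2), the symmetric set $\{N\le L\}$ has Gaussian measure at least $1/2$. Its translate by $v/\delta$ has measure at least $\frac12e^{-k\|v\|^2/2}$. ∎

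**Lemma 11 (Calibration).** *Let $|\cdot|$ be a Euclidean norm. Let $\mathcal C$ be a known convex set of diameter $O(1)$, described by semidefinite constraints, that contains an unknown $x^*$. Suppose each $x\in\mathcal C$ has a computable list of $k^{O(1)}$ linear functionals of dual norm at most one, called tests. We can guess $x\in\mathcal C$ with $|a(x^*-x)|\le\delta/2$ for every test $a$ in its own list.*

**Proof.** If a test fails, guess its index and sign. Move by $\delta/2$ times its signed representing vector, and project onto $\mathcal C$. This lowers $|x^*-x|^2$ by at least $\delta^2/4$. There are $O(k)$ steps, each using $O(\log k)$ bits. ∎

**Lemma 12.** *Given a symmetric 3-tensor $C$, we can compute a gauge $N$ with $|C(v)|\lesssim\|C\|_FN(v)^2\|v\|$ for all $v$.*

**Proof.** Normalize $\|C\|_F=1$. The quadratic form $u\mapsto\|C(u,\cdot,\cdot)\|_F^2$ has trace one. Order its eigenvalues decreasingly. Let $P_s$ project onto the eigenvectors of index at least $2^s$, so the form is at most $2^{-s}\|u\|^2$ on the range of $P_s$. The projection $D_s=P_s-P_{s+1}$ has rank at most $2^s$. Consequently the maps
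$$v\mapsto2^{-s/2}D_sv,\qquad v\mapsto2^{s/2}P_s\,C(P_{s'}v,\cdot,\cdot)\,P_s\qquad(0\le s\le\log_2d,\ s'\in\{s,s+1\})$$
define a gauge. With $v_s=P_sv$, telescoping gives
$$C(v)=\sum_s\big[C(D_sv,v_s,v_s)+C(D_sv,v_s,v_{s+1})+C(D_sv,v_{s+1},v_{s+1})\big].$$
Each term has absolute value at most $2^{s/2}N(v)\cdot2^{-s/2}N(v)\cdot\|v\|$. ∎

## C Proof of Theorem 2

By Lemma 9, we may assume $d>3k$ and stop whenever we find an axis.

**Step 1: Preprocessing.** Write $f(x)=\sum_i\pi_i\psi_i(\langle y_i,x\rangle)$ with $\pi_i=\sum_j|c_{ij}|$. The coefficients of $\psi_i$ have absolute sum one, so its first four derivatives are $O(1)$ on $[-0.975,0.975]$.

Let $S$ be the orthogonal complement of the top $k$ eigenvectors of $\sum_i\pi_iy_iy_i^\top$. Guess the $S^\perp$-component $x_0$ of a maximizer, accurately enough that the subsphere $\{x_0+ru:u\in S,\ \|u\|=1\}$ contains a $k^{-3}$-optimal point. Here $r^2=1-\|x_0\|^2$. Let $x_0+ru^*$ be the best point of this subsphere.

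If $|\langle y_i,x_0+ru^*\rangle|\ge7/8$, then $y_i$ is an axis. If we ever compute $u$ with $\|u-u^*\|\le1/2$, then the direction of $x_0+ru$ is an axis. Assume that neither happens.

Rename $u$ as $x$, rename the projection of $ry_i$ onto $S$ as $y_i$, and shift each $\psi_i$ accordingly. We now maximize $f$ on a unit sphere, with maximizer $x^*$, and the following hold:

- $\|y_i\|\le1$, $\sum_i\pi_i\le1$ and $\sum_i\pi_iy_iy_i^\top\preceq I/k$.
- The first four derivatives of $\psi_i$ are $O(1)$ within distance $1/10$ of $\langle y_i,x^*\rangle$.
- Every point we compute is at distance more than $1/2$ from $x^*$.

Apply Lemma 10 to the gauge $N_0(v)=\max_i|\langle y_i,v\rangle|$. This gives a cell
$$\mathcal C_0=\{x:\|x\|\le1,\ N_0(x-z_0)\le L\delta\}\ni x^*.$$
For $x\in\mathcal C_0$ and $N_0(v)\le1/15$, Taylor's theorem gives
$$f(x+v)=f(x)+\langle\nabla f(x),v\rangle+Q_x(v)+C_x(v)+O(R(v)),\qquad R(v)=\sum_i\pi_i\langle y_i,v\rangle^4.\tag{3}$$
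Here $\|Q_x\|_{\rm op}=O(1/k)$ and $C_x=\sum_i\pi_ic_iy_i^{\otimes3}$ with $c_i=O(1)$. The remainder vanishes if $p\le3$. If $x,x'\in\mathcal C_0$ and $v\in\mathcal C_0-\mathcal C_0$, then
$$|C_x(v)|+|Q_x(v)-Q_{x'}(v)|\lesssim\delta^3,\qquad R(v)+|C_x(v)-C_{x'}(v)|\lesssim\delta^4.\tag{4}$$

**Step 2: Centres.** For $x\in\mathcal C_0$ and $\lambda\in\mathbb R$, put $h=x^*-x$ and $H=\lambda I-Q_x$. Let $v_i$ be an orthonormal eigenbasis of $Q_x$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Call $(x,\lambda)$ a *$\theta$-centre* if

- (a) $|\langle x,h\rangle|\le\delta/2$, and $|\langle v_i,h\rangle|\le\delta/2$ for every $i$;
- (b) $|H(h)|\le k^{-2}$;
- (c) $f(x)+\lambda(1-\|x\|^2)\ge f^*-\theta$.

Lemma 11 gives (a), and guessing $\lambda$ gives (b). We thus start with an $O(1)$-centre.

A $\theta$-centre yields a good action. Since $\|h\|>1/2$, we have $\langle v_i,h\rangle^2\le\|h\|^2/k$. With (b), this gives $\lambda\le\frac1k\sum_{i\le k}\lambda_i+4k^{-2}$. Let $v_1',\dots,v_k'$ be the top eigenvectors of $Q_x$ compressed to $x^\perp$. By interlacing, their average eigenvalue is at least $\lambda-O(k^{-2})$. For random signs, put
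$$w=\sqrt{1-\|x\|^2}\;\delta\sum_{i\le k}\sigma_iv_i'.$$
Then $\|x+w\|=1$ and $\mathbb ER(w)=O(k^{-2})$. Also $N_0(w)\le1/15$ except with probability $e^{-\Omega(k)}$. The odd terms of (3) have mean zero, so $\mathbb Ef(x+w)\ge f^*-\theta-O(k^{-2})$. By Markov's inequality, $x+w$ is $O(\theta+k^{-2})$-optimal with probability at least $1/2$.

It remains to improve a centre. Fix a $\theta$-centre, where $\theta$ exceeds $k^{-2}$ by a sufficiently large power of $\log k$. Write $Q=Q_x$ and $C=C_x$.

**Step 3: A consequence of global optimality.** Let $V$ be the orthogonal complement of $x$, $h$, $\nabla f(x)$ and $C(h,h,\cdot)$. This subspace is used only in the analysis. We claim that
$$|C(w)|\le H(w)+2\theta+O(R(w))\qquad\text{for }w\in V,\ \|w\|\le1/20.\tag{5}$$

The condition $\|x+w+\alpha h\|=1$ reads
$$\alpha^2\|h\|^2+2\alpha\langle x,h\rangle=1-\|x\|^2-\|w\|^2 .$$
Since $1-\|x\|^2=\|h\|^2+2\langle x,h\rangle$, the two roots lie in $[-2,2]$ and have opposite signs. Let $\alpha$ be the mean-zero random variable supported on them. The equation gives $\mathbb E\alpha^2\|h\|^2=1-\|x\|^2-\|w\|^2$. Multiplying it by $\alpha$ gives $\mathbb E\alpha^3=O(\delta)$. By (3), (4) and (b),
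$$f^*\ge\mathbb Ef(x+w+\alpha h)\ge f(x)+\lambda(1-\|x\|^2)-H(w)+C(w)-O(R(w))-\tilde O(k^{-2}).$$
Applying this to $\pm w$ and using (c) proves (5).

**Step 4: The maximizer lies in directions of small curvature.** For $i\ge8$, the space $V\cap\mathrm{span}(v_1,\dots,v_i)$ has dimension $q\ge i/2$. Let $P$ project onto it, and let $w$ be a normalized random signed sum of an orthonormal basis of it. Then
$$\mathbb ER(w)\le\frac3{q^2}\sum_l\pi_l\|Py_l\|^4\le\frac3{kq},\qquad H(w)\le\lambda-\lambda_i .$$
Applying (5) to $w/20$ gives $\lambda_i-\lambda\le O(\theta+1/(ki))$. For $i<8$, the same bound follows from $\|H\|_{\rm op}=O(1/k)$.

By (a), the negative part $H_-$ of $H$ satisfies
$$H_-(h)=\sum_i(\lambda_i-\lambda)_+\langle v_i,h\rangle^2=O(\theta+k^{-2}\log k)=O(\theta).$$
With (b), the matrix absolute value $|H|=H+2H_-$ therefore has $|H|(h)=O(\theta)$. Define
$$W=(I+|H|/\theta)^{-1/2},\qquad|v|=\|W^{-1}v\|\ge\|v\|.$$
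The algorithm knows $W$, and $|h|\le c_0$ for a constant $c_0$.

**Step 5: The cubic term has small Frobenius norm.** Put $\tilde C(w)=C(Ww)$. We claim that
$$\|\tilde C\|_F^2=O\big(\theta+\sqrt{\theta/k}\big),\tag{6}$$
and that the second term can be omitted if $p\le3$.

Let $P$ project onto $W^{-1}V$. Put $\xi_i=PWy_i$ and $T=\sum_i\pi_ic_i\xi_i^{\otimes3}$. We have $H(Ww)\le\theta\|w\|^2$. Applying (5), after rescaling $w$ if necessary, gives
$$|T(w)|=O\Big(\theta(1+\|w\|^3)+\sum_i\pi_i\langle\xi_i,w\rangle^4\Big)\qquad\text{for all }w\in W^{-1}V.\tag{7}$$

Let $\chi$ equal $2$ with probability $1/3$ and $-1$ otherwise, so that $\mathbb E\chi=0$ and $\mathbb E\chi^3=2$. Independently choose $i$ with probability $\pi_i$, and put $\zeta=(c_i/2)^{1/3}\chi\,\xi_i$. With the remaining probability, put $\zeta=0$. Then $\zeta$ is bounded and centred, has covariance $O(1/k)$ in operator norm, and satisfies $\mathbb E\zeta^{\otimes3}=T$.

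Let $w$ be $s^{-1/2}$ times the sum of $s=\lceil1/(k\theta)\rceil$ independent copies of $\zeta$. Expanding moments gives
$$\mathbb ET(w)=s^{-1/2}\|T\|_F^2,\qquad\mathbb E\|w\|^4=O(1),\qquad\mathbb E\langle\xi_i,w\rangle^4=O\Big(\frac1{k^2}+\frac1{ks}\Big)=O(\theta).$$
Taking expectations in (7) yields $\|T\|_F^2=O(\theta\sqrt s)=O(\theta+\sqrt{\theta/k})$. If $p\le3$, then (7) has no quartic term, and directly $\|T\|_F^2=\sum_i\pi_ic_iT(\xi_i)=O(\theta)$.

It remains to remove $P$. For a unit vector $u$ and a matrix $M$ with $\|M\|_F=1$, Cauchy–Schwarz gives
$$|\langle\tilde C(u,\cdot,\cdot),M\rangle|\le O(1)\Big(\sum_i\pi_i\langle u,Wy_i\rangle^2\Big)^{1/2}\Big(\sum_i\pi_i\|MWy_i\|^2\Big)^{1/2}=O(1/k).$$
Since $I-P$ has rank at most four, $\|\tilde C-T\|_F=O(1/k)$. This proves (6).

**Step 6: A better centre.** Let $N$ be the gauge of Lemma 12 for $\tilde C$, and put $g(x')=\nabla f(x')-2\lambda x'$. Guess $z$ with $N(z-W^{-1}h)\le L\delta$, and guess a number $b$ within $k^{-2}$ of $\langle g(x),h\rangle$. Then $x^*$ belongs to the known convex set
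$$\mathcal C=\big\{x'\in\mathcal C_0:\ |x'-x|\le c_0,\ \ N(W^{-1}(x'-x)-z)\le L\delta,\ \ |\langle g(x),x'-x\rangle-b|\le k^{-2}\big\}.$$
For $x'\in\mathcal C$, Taylor's theorem gives
$$g(x')-g(x)=-2H(x'-x)+\sum_i\pi_it_iy_i,\qquad|t_i|\lesssim\delta^2 .$$
In the norm dual to $|\cdot|$, the first term is $O(\theta)$. The second is $\tilde O(\delta^3)$ by the covariance bound of Step 1.

Apply Lemma 11 to $\mathcal C$ in the norm $|\cdot|$. The tests at $x'$ are $x'$ itself, the eigenvectors of $Q_{x'}$, and $g(x')-g(x)$ normalized in the dual norm. We obtain $x'$ satisfying (a). With $h'=x^*-x'$, the last test and the last constraint of $\mathcal C$ give
$$|\langle g(x'),h'\rangle|\lesssim\delta\theta+k^{-2}.$$

Guess $\lambda'$ satisfying (b) at $x'$. Since $|h'|\le2c_0$, we have $|H(h')|=O(\theta)$. Hence (4) gives $|\lambda-\lambda'|\lesssim\theta+\delta^3$. Also $N(W^{-1}h')\le2L\delta$, so Lemma 12 and (4) give $|C_{x'}(h')|\lesssim\|\tilde C\|_F/k+k^{-2}$. Expanding $f(x'+h')$ by (3), we find
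$$\begin{aligned}f^*-f(x')-\lambda'(1-\|x'\|^2)&=\langle g(x'),h'\rangle+2(\lambda-\lambda')\langle x',h'\rangle+C_{x'}(h')+\tilde O(k^{-2})\\&\lesssim\delta\theta+k^{-2}+\frac{\theta^{1/2}+(\theta/k)^{1/4}}k .\end{aligned}$$

The resulting error is at most $\theta/2$ whenever $\theta\ge k^{-5/3}\log^ck$, for a large constant $c$. If $p\le3$, the term $(\theta/k)^{1/4}$ is absent, and $\theta\ge k^{-2}\log^ck$ suffices. The constants do not grow from one repetition to the next, because $\mathcal C_0$ and conditions (a) and (b) are fixed. After $O(\log k)$ repetitions, Step 2 produces the required point. ∎

## D Proof of Proposition 3

Again we use Lemma 9.

**Step 1: Terms of degree at least three.** Let $e\perp u$ be unit vectors, and let $c^2+r^2=1$ with $r\ge1/3$. Put $t_i=\langle F_j,e^{\otimes(j-i)}\otimes u^{\otimes i}\rangle$. Bessel's inequality gives
$$\sum_{i\ge3}\binom{j-3}{i-3}t_i^2\le\|F_j(u,u,u,\cdot)\|_F^2 .$$
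For $i\ge3$ we have $\binom ji^2/\binom{j-3}{i-3}\le20\binom{j+3}{i+3}$. Cauchy–Schwarz and the binomial theorem then give
$$\Big|\sum_{i\ge3}\binom jic^{j-i}r^it_i\Big|\le5r^{-3}\|F_j(u,u,u,\cdot)\|_F .$$
Hence the part of $f(ce+ru)$ of degree at least three in $u$ is $O(\sqrt{B(u)})$, where
$$B(u)=\sum_{j\ge3,\ F_j\ne0}\|F_j(u,u,u,\cdot)\|_F^2/\|F_j\|_F .$$

This is a positive semidefinite quadratic form in $u^{\otimes3}$ with trace at most one. Its matrix is computable from the vectors $y_i$ and their inner products. Diagonalizing gives $B(u)=\sum_{\nu\le d^3}C_\nu(u)^2$ with $\sum_\nu\|C_\nu\|_F^2\le1$. Let $N$ be the maximum of the gauges of Lemma 12 for the $C_\nu$. It does not depend on $e$ or $c$, and
$$f(ce+ru)=f_0+\langle\ell,u\rangle+Q(u)+\tilde O(N(u)^2).\tag{8}$$
Here $f_0,\ell,Q$ are the low-degree parts of the restriction to $e^\perp$. By the proof of Lemma 9, $\|\ell\|+\|Q\|_F\le1$.

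**Step 2: Calibration.** By Lemma 10, guess a cell $\{x:\|x\|\le1,\ N(x-z)\le L\delta\}$ containing $x^*$. For $x$ in the cell, let $e=x/\|x\|$, chosen arbitrarily if $x=0$. Apply Lemma 11 in the Euclidean norm. The tests are $e$ and, for every $(c,r)$ in a grid of mesh $k^{-O(1)}$, the eigenvectors of $Q$ and the unit direction $v$ of $\ell$. If $\ell=0$, let $v$ be any unit vector orthogonal to $e$.

Write $x^*=ce+ru$ with $u\perp e$ and $r\ge0$. If $r\le1/2$, then $e$ is an axis. Otherwise, with $h=x^*-x$, we have $ru=h-\langle h,e\rangle e$. Thus $N(u)\lesssim\delta$, and $u$ has inner product at most $\delta$ in absolute value with every test orthogonal to $e$. Guess the grid point nearest to $(c,r)$. By (8),
$$f^*\le f_0+\delta\|\ell\|+\bar\lambda+\tilde O(1/k),$$
where $\bar\lambda$ is the average of the top $k$ eigenvalues of $Q$.

**Step 3: Rounding.** Let $v_1,\dots,v_k$ be the corresponding eigenvectors, and put $\tilde w=\delta v+\delta\sum_i\sigma_iv_i$ with random signs. Then
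$$\mathbb E[\langle\ell,\tilde w\rangle+Q(\tilde w)]\ge\delta\|\ell\|+\bar\lambda-\delta^2,\qquad\mathbb E\big|\|\tilde w\|-1\big|\le3\delta^2 .$$
For $w=\tilde w/\|\tilde w\|$, (2) gives $\mathbb EN(w)^2\lesssim\delta^2$. By (8), $\mathbb Ef(ce+rw)\ge f^*-\tilde O(1/k)$. Markov's inequality completes the proof. ∎

## E Proofs of the Lower Bounds

For a distribution of $y$, put $\mathcal L(a)=\mathbb E\,\mathcal K(a,y)$. Run a learner with $\mathcal R_n\le\epsilon n$ on independent samples. Then $\mathbb E\min_t\mathcal L(a_t)\le\min\mathcal L+\epsilon$. By Markov's inequality, its best action minimizes $\mathcal L$ to within $M\epsilon$ with probability at least $1-1/M$. It therefore suffices to construct distributions for which $\mathcal L$ is hard to minimize.

### E.1 Proof of Theorem 7

For a 3XOR instance, put $S(u,v,w)=\sum\sigma\,u_iv_jw_l$, where the sum is over its signed triples. Let $\Delta=m/D$. With probability $1-o(1)$, every index occurs in at most $4\Delta$ triples, and we assume this below.

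**Lemma 13.** *In the null model, the following holds with probability $1-o(1)$. For every unit vector $a$, and all $u,v,w$ bounded entrywise in absolute value by $|a|$,*
$$|S(u,v,w)|\lesssim\frac{\sqrt m}D+\min\big\{1,\Delta^{1/4}\sqrt P\big\},\qquad P=\sum_ia_i^4 .$$

**Proof.** Discard coordinates with $|a_i|<D^{-10}$, and split the others into $O(\log D)$ dyadic classes. Consider three classes with sizes $n_1\le n_2\le n_3$ and upper magnitudes $\alpha_1,\alpha_2,\alpha_3\le1$. Then $\alpha_i^2n_i\le4$ and $\alpha_i^4n_i\le16P$.

By multilinearity, their contribution is at most $\alpha_1\alpha_2\alpha_3$ times the maximum of $|S|$ over sign vectors supported on the classes. Up to logarithmic factors, that maximum is at most each of
$$n_3\sqrt{mn_1n_2/D^3}+n_3,\qquad mn_1n_2/D^2+n_2,\qquad n_1\Delta .$$
The first bound is Bernstein's inequality with a union bound over at most $(2D)^{3n_3}$ signed supports. The second counts the triples meeting the two smaller classes, using a Chernoff bound and at most $D^{2n_2}$ pairs of supports. The third is the degree bound.

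The minimum of the three is at most $2\sqrt{mn_1n_2n_3}/D+E$, where $E=\min\{n_2,n_1\Delta\}$. The first term contributes $O(\sqrt m/D)$. For the second, note that
$$\alpha_1\le\min\{1,2(P\Delta/E)^{1/4}\},\qquad E\alpha_2\alpha_3\le4\min\{1,(PE)^{1/2}\}\le4\min\{1,(PE)^{1/4}\}.$$
Multiplying these bounds and summing over classes proves the lemma. ∎

**The adversary.** Let $\beta=b_4/800$, or $\beta=1/3$ in the cubic case.

- With probability $\beta$, choose a uniform signed triple from the instance. Play $(\eta_1e_i+\eta_2e_j+\eta_3e_l)/\sqrt3$, with the signs uniform subject to $\eta_1\eta_2\eta_3=-\sigma$.
- For each $i$, play a uniformly signed $\pm e_i$ with probability $1/D-\beta\deg(i)/(3m)$, which is at least $1/(2D)$.

Averaging over all eight sign patterns, define
$$\omega(t_1,t_2,t_3)=\mathbb E_\eta\Big[\eta_1\eta_2\eta_3\,\kappa\Big(\frac{\eta_1t_1+\eta_2t_2+\eta_3t_3}{\sqrt3}\Big)\Big]=\sum_{p,q,r\text{ odd}}c_{pqr}t_1^pt_2^qt_3^r .$$
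Here $|\omega|\le1$ on the unit ball, all $c_{pqr}\ge0$, and $c_{111}=2b_3/\sqrt3>0$.

The probabilities were chosen so that the quadratic part of $\mathcal L$ is constant on the sphere. Even powers contribute nonnegative terms. With $\mathcal L_0=b_0+b_2/D$, we therefore have
$$\mathcal L(a)\ge\mathcal L_0+\frac{b_4P}{2D}-\frac\beta m\sum\sigma\,\omega(a_i,a_j,a_l).\tag{9}$$
On $\{\pm D^{-1/2}\}^D$, the two sides differ by $O(D^{-2})$.

Take $m=\lceil D^{3/2}\rceil$ if $b_4>0$, and $m=D^2$ in the cubic case. Put $\epsilon=1/(D\sqrt m)$, which is of order $D^{-7/4}$ and $D^{-2}$ respectively.

**The planted model.** With probability $1-o(1)$, $S(x,x,x)\ge\rho m/2$. Hence
$$\mathcal L(x/\sqrt D)\le\mathcal L_0-\Omega(\rho D^{-3/2})+O(D^{-2})=\mathcal L_0-\Omega(\epsilon\log^{c/2}D).$$

**The null model.** In the cubic case, (9) and Lemma 13 give $\min\mathcal L\ge\mathcal L_0-\tilde O(\epsilon)$ directly.

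Suppose $b_4>0$. At most three coordinates of $a$ exceed $1/2$ in absolute value. If there is one, then $P\ge1/16$. The triples meeting such coordinates then contribute at least $-12\beta/D\ge-b_4P/(4D)$ to (9).

Let $a'$ be $a$ with these coordinates set to zero. Its entrywise powers satisfy $|2^{p-1}(a')^p|\le|a|$, and $\sum c_{pqr}2^{3-p-q-r}\le8\kappa(\sqrt3/2)\le8$. Applying Lemma 13 to each term of $\omega$ gives
$$\mathcal L(a)\ge\mathcal L_0+\frac{b_4P}{4D}-\tilde O\big(D^{-7/4}+D^{-11/8}\sqrt P\big)\ge\mathcal L_0-\tilde O(D^{-7/4}).$$

For large $c$, minimizing $\mathcal L$ to within $\epsilon\log D$ thus distinguishes the two models. A learner with exponent below $4/7$, or below $1/2$ in the cubic case, would do this in time $\exp(D^{1-\xi})$ for some $\xi>0$. This contradicts Hypothesis X. Theorem 5 supplies the matching upper bound for cubic kernels. ∎

### E.2 Proof of Theorem 6

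**(a)** Given a graph with edge set $E$ and clique number $q\ge2$, consider the form
$$F(x,z,t)=t_1\cdots t_{j-3}\sum_{\{i,l\}\in E}z_{il}x_ix_l$$
on the unit sphere in all its variables. The Motzkin–Straus identity states that $\max_{\|x\|=1}\sum_Ex_i^2x_l^2=(1-1/q)/2$. As in [17], it follows that $\max F=c_j\sqrt{1-1/q}$, where $c_j>0$ depends only on $j$. Also $|F|\le1$, and $F$ is harmonic because it is multilinear.

Draw $y$ with density $1-F$ relative to the uniform measure, using rejection sampling. By the Funk–Hecke formula, $\mathcal L=\text{const}-\mu F$ for a scalar $\mu$. Every power $s^l$ contributes a nonnegative amount to $\mu$, since it is a positive definite kernel. Gaussian integration shows that $s^j$ has eigenvalue $j!/\big(d(d+2)\cdots(d+2j-2)\big)$. Hence $\mu=\Omega(d^{-j})$.

A learner as in the statement would maximize $F$ to any inverse polynomial accuracy in polynomial time. This determines $q$, which is NP-hard.

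**(b)** We use the following consequence of the randomized exponential time hypothesis and [23, 24]. There are constants $\Delta,c>0$ such that finding a cut within $cD$ of the maximum, in graphs with $D$ vertices and degree at most $\Delta$, takes time $\exp(D^{1-o(1)})$.

For each edge, play $\pm(e_i+e_l)/\sqrt2$ with total probability $\beta/D^2$. For each vertex, play $\pm e_i$ with total probability $1/D-\beta\deg(i)/(2D^2)$. The signs are uniform. Then
$$\mathcal L(a)\ge b_0+\frac{b_2}D+\frac{b_2\beta}{D^2}\sum_Ea_ia_l+\Big(1-\frac{\beta\Delta}{2D}\Big)\frac{b_4}D\sum_ia_i^4,$$
with equality up to $O(D^{-3})$ on $\{\pm D^{-1/2}\}^D$.

Let $\bar a=\mathrm{sign}(a)/\sqrt D$ and $t=\|a-\bar a\|$. We have $\sum_ia_i^4\ge(1+t^2)/D$, and the edge sums at $a$ and $\bar a$ differ by at most $\Delta t$. Therefore
$$\mathcal L(a)-\mathcal L(\bar a)\ge\frac{b_4t^2/2-\beta\Delta t}{D^2}-O(D^{-3})\ge-\frac{\beta^2\Delta^2}{2b_4D^2}-O(D^{-3}).$$
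A cut that is $cD$ short of the maximum has excess loss at least $2b_2\beta c\,D^{-2}-O(D^{-3})$. For a small enough constant $\beta$, minimizing $\mathcal L$ to within $o(D^{-2})$ and taking signs thus solves the cut problem. This proves $\gamma(\kappa)\ge1/2$. ∎
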